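# A Skewness Criterion for Causal Discovery with the Variance of Conditional Densities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The expected variance of conditional density values (EVCD) is a score for telling cause from effect. Its guarantee concerns a fixed mechanism under vanishing noise, and it rests on a postulate meant to describe a mechanism chosen at random. We ask what the score does when the mechanism really is random, with $n$ independent slopes, and the noise level $\alpha$ exceeds the width of one piece. For $1/n\ll\alpha\ll1/\sqrt n$, the decision is governed by the skewness of the noise density evaluated at the noise itself. EVCD is right when this skewness is negative and wrong when it is positive, and the skewness is never positive for scalar log-concave noise. For Dirichlet mechanisms we solve the local problem exactly and prove correctness for non-uniform log-concave noise at every ratio of noise to roughness. For vector-valued variables, truncated Gaussian noise gives the right direction in dimension one, a first-order tie in dimension two, and the wrong direction in every higher dimension.**

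## I. Introduction

Many methods for bivariate causal discovery assume that the mechanism is unrelated to the distribution of the cause. The assumption is usually stated as a vanishing covariance between a function of the slope and the input density [1, 5, 8]. It is justified by imagining a function assembled from many independent random pieces [8, 9]. Ren, Yin, Sun and Li [12] proved under such a postulate that their EVCD score favors the causal direction in the limit of zero noise.

These two arguments take limits in opposite orders. The postulate becomes accurate when the mechanism has many pieces, whereas the guarantee treats the noise as much narrower than any piece. In this paper, we let the number of pieces grow while the noise shrinks. The noise then averages over many slopes and erases the asymmetry found in [12]. A smaller asymmetry remains, and its sign depends on the shape of the noise, which cancels from the zero-noise limit.

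The closest results are [12] and its model, the regression-error theorem of [1], which leaves the admissible noise level open. An explicit noise bound for an entropy score is given in [5], and recent guarantees for a graph-based score appear in [4]. All of these fix the mechanism. We know of no earlier analysis of the joint limit. We make three contributions.

- We expand the EVCD ratio for random mechanisms over the whole range $1/n\ll\alpha\ll1$. The expansion yields the skewness criterion and the scale $\alpha\asymp n^{-1/2}$ at which it stops applying.
- For Dirichlet mechanisms we obtain an exact local formula. We deduce correctness for log-concave noise without expanding in either the noise or the roughness.
- We extend the criterion to vectors. For noise with density proportional to $e^{-|v|^\beta}$ on a ball, the decision reverses as the dimension passes $\beta$.

## II. Preliminaries

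### A. The EVCD Score

Following [12], let $\mathrm{Vcd}[Y|x]$ be the variance of $p(Y|x)$ when $Y\sim p(\cdot|x)$. The EVCD rule declares $X\to Y$ if $\mathbb E[\mathrm{Vcd}[Y|X]]<\mathbb E[\mathrm{Vcd}[X|Y]]$.

The cause $C$ has density $p$ on $[0,1]$. The noise $N$ has density $k$ on $[v_-,v_+]$, where $v_-<0<v_+$ and $\ell=v_+-v_-$. The effect and its rescaling to $[0,1]$ are
$$E=\phi(C)+\alpha N,\qquad E_\alpha=\frac{E-\alpha v_-}{1+\alpha\ell}.$$
The rule is correct exactly when
$$R:=\frac{\mathbb E[\mathrm{Vcd}[C|E_\alpha]]}{\mathbb E[\mathrm{Vcd}[E_\alpha|C]]}>1 .$$
Both scores are computed for the realized mechanism, so $R$ is random when $\phi$ is.

For independent noise, the postulate of [12] says that
$$\Gamma:=\mathrm{Cov}[\phi',p]=\int_0^1p\phi'\,dc-1$$
vanishes. Their conclusion is that $\lim_{\alpha\to0}R=\int p\,\phi'^2\ge1$.

### B. The Density Value of the Noise

Let $W=k(N)$, called the pdf-related variable of $N$ in [6]. Put $f_j=k^{j+1}$ and
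$$M_j=\mathbb EW^j=\int f_j,\qquad V=M_2-M_1^2,\qquad \kappa=M_3-3M_1M_2+2M_1^3 .$$
Thus $V$ and $\kappa$ are the variance and third central moment of $W$. Note that $\kappa$ need not vanish for symmetric noise.

## III. Main Results

### A. Assumptions

1) The density $p$ is positive and $C^1$ on $[0,1]$. The noise is independent of $C$. On $[v_-,v_+]$, the density $k$ is Lipschitz, non-constant, and positive except possibly at the endpoints. In particular $V>0$.

2) The pairs $(\xi_i,\eta_i)$, $1\le i\le n$, are i.i.d. and positive, with $\mathbb E\xi_i=\mathbb E\eta_i=1$ and $\sigma^2=\mathrm{Var}(\xi_i-\eta_i)$. The mechanism $\phi$ is an increasing $C^2$ diffeomorphism of $[0,1]$, independent of $(C,N)$, that passes through the knots
$$x_i=\frac{\xi_1+\dots+\xi_i}{n\bar\xi},\qquad y_i=\frac{\eta_1+\dots+\eta_i}{n\bar\eta},\qquad 0\le i\le n.$$
Bars denote sample means. The interpolation between knots is arbitrary.

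3) The law of $(\xi_i,\eta_i)$ does not depend on $n$. There is a constant $K$ such that $\xi_i$, $\eta_i$ and $\phi'$ lie in $[1/K,K]$.

Taking $\xi_i=1$ gives independent slopes for $\phi$, up to normalization. Taking $\eta_i=1$ does the same for $g:=\phi^{-1}$.

### B. Theory

We first write the ratio as the integral of a local quantity. Extend $p$ by zero and $g$ by the identity outside $[0,1]$. For $j=0,1,2$, define
$$m_j(e)=\int f_j(v)\,p(g(e-\alpha v))^{j+1}g'(e-\alpha v)\,dv,\qquad F(m)=\frac{m_2}{m_0^2}-\frac{m_1^2}{m_0^3},$$
with $F=0$ when $m_0=0$.

**Lemma 1:** Under assumptions 1) and 2), $F(m(e))\ge0$ and
$$R=\frac{1}{V(1+\alpha\ell)^2}\int_{\mathbb R}F(m(e))\,de. \tag{1}$$
If assumption 3) also holds, then $F(m(e))$ is bounded uniformly in $e$, $n$, $\phi$ and $\alpha\le1$.

**Theorem 1:** Let assumptions 1)–3) hold, and let $\alpha\to0$ with $n\alpha\to\infty$. Then
$$R=1-\frac{3\sigma^2\kappa}{V}\cdot\frac1{n\alpha}+2\Gamma+b\alpha+o_P\Big(\frac1{n\alpha}+\alpha\Big). \tag{2}$$
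The constant $b$ depends only on $p$ and $k$; the identity mechanism has $R=1+b\alpha+o(\alpha)$. Moreover, $\sqrt n\,\Gamma$ converges in law to $\mathcal N\big(0,\sigma^2(\int p^2-1)\big)$.

Comparing the three terms in (2) gives the following phase diagram.

**Corollary 1:** In the setting of Theorem 1, suppose that $\sigma>0$.

(i) If $\alpha\sqrt n\to0$, then $n\alpha(R-1)\to-3\sigma^2\kappa/V$ in probability. Hence the probability that EVCD is correct tends to one if $\kappa<0$, and to zero if $\kappa>0$.

(ii) If $\alpha\sqrt n\to\tau\in(0,\infty)$, then $\sqrt n(R-1)$ converges in law to
$$\mathcal N\Big(b\tau-\frac{3\sigma^2\kappa}{V\tau},\ 4\sigma^2\Big(\int p^2-1\Big)\Big).$$

(iii) If $\alpha\sqrt n\to\infty$, then $(R-1)/\alpha\to b$ in probability. When $b\ne0$, EVCD therefore decides as it would for a straight line.

The next lemma determines the sign of $\kappa$ for a large class of noises.

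**Definition 1:** A bounded, non-constant random variable is *rising* if its distribution function is convex to the left of its essential supremum. That is, it has a nondecreasing density, and possibly an atom at its right endpoint.

**Lemma 2:** (a) A rising variable has third central moment at most zero, with equality only if it is uniform.

(b) A rising variable $Z\ge1$ satisfies
$$\mathbb EZ-\frac1{\mathbb E[Z^{-1}]}\ \ge\ \mathrm{Var}(Z)\,\big(\mathbb E[Z^{-1/2}]\big)^2. \tag{3}$$

(c) If $k$ satisfies assumption 1) and is log-concave, then $W$ is rising.

Log-concave noise thus has $\kappa<0$ unless $W$ is uniform, as happens for symmetrically truncated Laplace noise. Part (a) is classical; see [13]. Part (b) is the key to the next result.

### C. Dirichlet Mechanisms

The small parameter in Theorem 1 is $1/\lambda$, where $\lambda=n\alpha/\sigma^2$ compares the noise with the roughness of the mechanism. We now keep $\lambda$ finite.

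Take $\eta_i=1$, and let $\xi_i$ be gamma distributed with mean one and variance $\sigma_n^2$. Then $g$ interpolates the distribution function of a Dirichlet process [7] with concentration $n/\sigma_n^2$. For $t\ge0$, put
$$G(t)=\int\log(1+tk(v))\,dv,\qquad D(t)=1+tM_1-\frac1{G'(t)},$$
and define
$$\rho(\lambda)=\frac{\lambda^3}{2V}\int_0^\infty D(t)\,e^{-\lambda G(t)}\,G'(t)\,dt\ \in[0,\infty]. \tag{4}$$
The proof shows that $V\rho(\lambda)$ is exactly the mean of the limiting local score.

**Theorem 2:** Let assumptions 1) and 2) hold for these mechanisms. Suppose that $\alpha\to0$, $n\alpha\to\infty$ and $n\alpha/\sigma_n^2\to\lambda\in(0,\infty)$. Then $\mathbb P(R>\rho')\to1$ for every $\rho'<\rho(\lambda)$. If $k$ is log-concave, then
$$\rho(\lambda)>1\quad\text{for every }\lambda>0,$$
so EVCD is correct with probability tending to one.

No bound on the slopes is needed here, and the Laplace case is included. The conclusion remains true if the $O(\alpha)$-neighborhoods of $0$ and $1$ are removed from the integral in (1), so it is not a boundary effect.

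### D. Vector-Valued Variables

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, where there is no boundary and no rescaling. Let $C$ be uniform and $E=\phi(C)+\alpha N$. The noise is independent of $C$, and its density $k$ is bounded, compactly supported and almost everywhere continuous, with $V>0$.

Let $\xi_i\in[1/K,K]$, $i\in(\mathbb Z/n\mathbb Z)^d$, be i.i.d. with a fixed law of mean one and variance $\sigma^2$. Extend them periodically to $\mathbb Z^d$. Fix a smooth, compactly supported $\chi\ge0$ whose integer translates sum to one. Let $\phi$ be any diffeomorphism for which $\phi(C)$ has density
$$h(u)=\bar\xi^{-1}\sum_{i\in\mathbb Z^d}\xi_i\,\chi(nu-i).$$
Such maps exist, because any two smooth positive probability densities on a closed connected manifold are related by a diffeomorphism [11].

**Theorem 3:** If $\alpha\to0$ and $n\alpha\to\infty$, then
$$(n\alpha)^d(R-1)\to-3\sigma^2\kappa/V\quad\text{in probability.}$$
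If $k(v)\propto e^{-|v|^\beta}$ on a centered ball of any radius, with $\beta>0$, then $\kappa$ has the sign of $d-\beta$.

For truncated Gaussian noise, $\sigma>0$ and $d\ge3$, EVCD is therefore wrong with high probability throughout $1/n\ll\alpha\ll1$.

### E. General Remarks

The failures in Corollary 1 occur within the assumptions of [12]. If $C$ is uniform, then $\Gamma=0$ for every realization. By Cauchy–Schwarz, the zero-noise ratio then satisfies
$$\int\phi'^2\ \ge\ \sum_i\frac{(y_i-y_{i-1})^2}{x_i-x_{i-1}}\ \longrightarrow\ 1+\mathbb E\frac{(\xi_1-\eta_1)^2}{\xi_1}>1 .$$
Yet when $\kappa>0$, the decision is reversed at the vanishing noise level $\alpha=n^{-3/4}$. The guarantee of [12] is thus not uniform over mechanisms, even with bounded slopes and a fixed margin.

Our results concern population scores and independent, compactly supported noise. They do not address density estimation, or the stacking of several samples used in the implementation of [12]. Theorem 2 is a one-sided bound and is specific to the gamma law.

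## IV. Examples

Table I gives the constants for five noise densities on $[-1,1]$. The entries follow by direct integration of $k^2$, $k^3$ and $k^4$.

**TABLE I. The decision of EVCD for $1/n\ll\alpha\ll n^{-1/2}$.**

| Noise density | $V$ | $\kappa$ | $-3\kappa/V$ | Decision |
|---|---|---|---|---|
| $\cos^2(\pi v/2)$ | $1/16$ | $-1/64$ | $3/4$ | correct |
| $\frac34(1-v^2)$ | $9/350$ | $-9/1750$ | $3/5$ | correct |
| $1-\lvert v\rvert$ | $1/18$ | $-1/135$ | $2/5$ | correct |
| $\propto e^{-\lvert v\rvert}$ | positive | $0$ | $0$ | first-order tie |
| $(1+\lvert v\rvert)^{-2}$ | $17/360$ | $71/30240$ | $-71/476$ | reversed |

All five densities are symmetric and unimodal, and all five give the same zero-noise ratio.

## V. Conclusion

When the noise spans many independent pieces of a random mechanism, the EVCD ratio has a correction proportional to the third central moment of $k(N)$. This correction decides the direction up to the noise level $n^{-1/2}$. It never opposes the causal direction for scalar log-concave noise, but it does for truncated Gaussian noise in three or more dimensions. It remains open which random mechanisms besides the Dirichlet process give correctness at every value of $\lambda$.

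## Appendix I. Proofs of Lemma 1 and Theorem 1

We write $M=(M_0,M_1,M_2)$, where $M_0=1$, and use the identities
$$F(sm_0,s^2m_1,s^3m_2)=sF(m),\qquad F(sm)=F(m)/s,\qquad F(M)=V. \tag{5}$$

### A. Proof of Lemma 1

Given $C$, the conditional density of $E_\alpha$ evaluated at $E_\alpha$ is $(1+\alpha\ell)W/\alpha$. The forward score is therefore $V(1+\alpha\ell)^2/\alpha^2$.

The backward score is unchanged by rescaling $E$. We have $p_E(e)=m_0(e)$ and
$$p(c|e)=\frac{p(c)\,k((e-\phi(c))/\alpha)}{\alpha m_0(e)}.$$
The substitution $c=g(e-\alpha v)$ gives $\int p(c|e)^{j+1}dc=m_j/(\alpha^jm_0^{j+1})$. Hence $p_E(e)\mathrm{Vcd}[C|e]=\alpha^{-2}F(m(e))$, which proves (1) and nonnegativity.

For the bound, let $w(v)=k(v)p(g(e-\alpha v))$ on the interval $I=\{v\in[v_-,v_+]:e-\alpha v\in[0,1]\}$. Under assumption 3), $w$ is $L$-Lipschitz on $I$ for a constant $L$. Writing $\operatorname{osc}w=\max_Iw-\min_Iw$, we have
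$$F(m)=m_0^{-2}\min_a\int_Iw(w-a)^2g'(e-\alpha v)\,dv\le\frac{(\operatorname{osc}w)^2}{m_0}.$$
Next to its maximum, $w$ dominates a triangle of height $\operatorname{osc}w$ and base $(\operatorname{osc}w)/L$. Thus $m_0\ge(\operatorname{osc}w)^2/(2LK)$, and $F(m)\le2LK$. □

### B. Proof of Theorem 1

Put $\epsilon=1/(n\alpha)$, $\nu(u)=g(u)-u$ and $q(e)=p(g(e))$. The function $\nu$ is uniformly Lipschitz and vanishes outside $[0,1]$. Define
$$z_j(e)=\int f_j(v)\nu'(e-\alpha v)\,dv,\qquad \omega(e)=\frac1\alpha\sup_{|v|\le\ell}|\nu(e-\alpha v)-\nu(e)| .$$
Then $M_j+z_j\in[M_j/K,KM_j]$, and $\omega$ is uniformly bounded. For any $f$ of bounded variation supported in $[-\ell,\ell]$, integration by parts gives
$$\int f(v)\nu'(e-\alpha v)\,dv=\frac1\alpha\int[\nu(e-\alpha v)-\nu(e)]\,df(v)=O(\omega(e)). \tag{6}$$

*Step 1: fluctuations of the mechanism.* We claim that
$$\Omega:=\omega(0)+\omega(1)+\int_0^1\omega=O_P(\epsilon^{1/2}),\qquad \int_0^1|z|^3=O_P(\epsilon^{3/2}), \tag{7}$$
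and that, for $0\le j,l\le2$,
$$\epsilon^{-1}\int_0^1q\,z_jz_l\,de\to\sigma^2M_{j+l+1}\quad\text{in probability.} \tag{8}$$

Let $y(t)$ be piecewise linear with $y(i/n)=y_i$. Its derivative is $\eta_{i_0}/\bar\eta$, where $i_0=\lceil nt\rceil$, and is bounded above and below. For $|v|\le\ell$, put
$$B_t(v)=(n/\alpha)^{1/2}\,[\nu(y(t)-\alpha v)-\nu(y(t))].$$
Then $\omega(y(t))=\epsilon^{1/2}\sup|B_t|$ and, by (6), $z_j(y(t))=\epsilon^{1/2}\int B_t\,df_j$.

Let $S_i=\sum_{s\le i}(\xi_s-\eta_s)$ and $\delta=|\bar\xi-1|+|\bar\eta-1|$. Let $y_{i(v)}$ be a knot nearest to $y(t)-\alpha v$, so that $|i(v)-i_0|=O(n\alpha)$. Since $\nu(y_i)=x_i-y_i$, we have, uniformly in $t$ and $v$,
$$B_t(v)=\epsilon^{1/2}(S_{i(v)}-S_{i_0})+O\big(\epsilon^{1/2}+\sqrt{n\alpha}\,\delta\big). \tag{9}$$
All moments of $\sqrt n\,\delta$ are bounded, so all moments of the error tend to zero. Doob's maximal inequality now bounds every moment of $\sup|B_t|$ uniformly in $t$ and $n$. This proves (7).

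Fix $t\in(0,1)$. By the law of large numbers, $\epsilon(i(v)-i_0)\to-v$ uniformly in $v$, in probability. Donsker's theorem and (9) show that $B_t$ converges in law to $\sigma\mathcal B$, where $\mathcal B$ is a two-sided Brownian motion. The limit is independent of $\eta_{i_0}$, since one bounded step does not affect it. The limits at $t\ne t'$ are independent, since the two walks eventually use disjoint blocks of indices.

The left side of (8) equals $\int_0^1T(t)\,dt$, where
$$T(t)=y'(t)\,q(y(t))\int B_t\,df_j\int B_t\,df_l .$$
We have $q(y(t))\to p(t)$ in probability, and $\int\mathcal B\,df_j=-\int f_j\,d\mathcal B$. Also $\int f_jf_l=M_{j+l+1}$. The moment bounds therefore give
$$\mathbb ET(t)\to\sigma^2M_{j+l+1}\,p(t),\qquad \mathrm{Cov}(T(t),T(t'))\to0\quad(t\ne t').$$
Bounded convergence yields (8).

Donsker's theorem also shows that $\sqrt n\,(c-\phi(c))$ converges in law, in the uniform norm, to $\sigma$ times a Brownian bridge. Hence $\|\nu\|_\infty\to0$ in probability. Since $\Gamma=\int_0^1p'(c)(c-\phi(c))\,dc$, the stated normal limit for $\sqrt n\,\Gamma$ follows.

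*Step 2: the boundary and the cause density.* Let $r(e)=F(m(e))-q(e)F(M+z(e))$. We show that
$$\int_{\mathbb R}r=b_0\alpha+o_P(\alpha), \tag{10}$$
where $b_0$ depends only on $p$ and $k$. By passing to subsequences, we may assume that $\Omega\to0$ and $\|\nu\|_\infty\to0$ almost surely. The function $r$ vanishes outside $[\alpha v_-,1+\alpha v_+]$. We split this interval into an interior part and two boundary layers.

For $e\in[\alpha v_+,1+\alpha v_-]$, we have $g(e-\alpha v)=g(e)-\alpha v+O(\alpha\omega(e))$. Expanding $p$ and applying (6) to $vf_j(v)$ gives
$$\frac{m_j}{q^{j+1}}=M_j+z_j-(j+1)\alpha\frac{p'(g(e))}{q}\int vf_j\,dv+O(\alpha\omega(e))+o(\alpha),$$
uniformly in $e$. By (5) and $z=O(\omega)$, it follows that
$$r(e)=-\gamma\alpha\,p'(g(e))+O(\alpha\omega(e))+o(\alpha),\qquad \gamma=\sum_{j=0}^2(j+1)\,\partial_jF(M)\int vf_j\,dv .$$
The interior thus contributes $-\gamma\alpha(p(1)-p(0))+o(\alpha)$.

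In the left layer, write $e=\alpha s$ with $v_-<s<v_+$. Since $\omega(0)\to0$, identity (6) at the point $0$ gives
$$m_j(\alpha s)\to p(0)^{j+1}\int_{v_-}^sf_j,\qquad z(\alpha s)\to0 .$$
So $r(\alpha s)$ converges almost everywhere to a function that depends only on $p$ and $k$. It is uniformly bounded by Lemma 1. This layer therefore contributes $\alpha$ times a constant, plus $o(\alpha)$. The right layer $e=1+\alpha s$ is treated in the same way, and (10) follows.

*Step 3: expansion of the main term.* On the compact range of $M+z$,
$$F(M+z)=V+\nabla F(M)\cdot z+Q(z)+O(|z|^3), \tag{11}$$
where
$$Q(z)=(3M_2-6M_1^2)z_0^2+6M_1z_0z_1-z_1^2-2z_0z_2 .$$
We integrate each term against $q$ over $[0,1]$.

For the constant term, $\int_0^1q=\int_0^1p\phi'=1+\Gamma$.

For the linear term, $\int_0^1q\nu'=1-\int_0^1q=-\Gamma$. Since $q$ is uniformly Lipschitz on $[0,1]$, integration by parts gives
$$\int_0^1q(e)\,[\nu'(e-\alpha v)-\nu'(e)]\,de=O(\alpha\Omega)\qquad(|v|\le\ell).$$
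Hence $\int qz_j=-M_j\Gamma+o_P(\alpha)$. By (5), $\nabla F(M)\cdot M=-V$, so the linear term contributes $V\Gamma+o_P(\alpha)$.

By (8), the quadratic term contributes $\sigma^2\epsilon$ times
$$(3M_2-6M_1^2)M_1+6M_1M_2-M_3-2M_3=-3\kappa, \tag{12}$$
up to $o_P(\epsilon)$. The cubic term is $o_P(\epsilon)$ by (7). Together with (10),
$$\int F(m(e))\,de=V(1+2\Gamma)-3\sigma^2\kappa\epsilon+b_0\alpha+o_P(\epsilon+\alpha).$$
Substituting in (1) proves (2) with $b=b_0/V-2\ell$. The claim about the identity mechanism is the case $\xi_i=\eta_i=1$, $\phi(c)=c$, $n=\lceil\alpha^{-2}\rceil$. □

## Appendix II. Proofs of Lemma 2 and Theorem 2

### A. Proof of Lemma 2

We use a sign-change comparison in the manner of [10]. Let $Z$ be rising with essential supremum $z_+$. Let $U$ be uniform on $[u_-,u_+]$ with $\mathbb EU=\mathbb EZ$, and put $\Delta(x)=\mathbb P(Z\le x)-\mathbb P(U\le x)$. For smooth $\psi$,
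$$\mathbb E\psi(U)-\mathbb E\psi(Z)=\int\psi'\Delta .$$

The set $\{\Delta<0\}$ lies in $(u_-,z_+)$. The function $\Delta$ is convex on $(u_-,\min(u_+,z_+))$, and if $u_+<z_+$ it is continuous at $u_+$ and negative on $[u_+,z_+)$. Hence $\{\Delta<0\}$ is an interval. Since $\int\Delta=0$, either $\Delta\equiv0$ or this interval has endpoints $c_1<c_2$.

(a) Choose $U$ to have the same variance as $Z$, so that $\int x\Delta=0$. If $\Delta\not\equiv0$, then
$$\mathbb EU^3-\mathbb EZ^3=3\int(x-c_1)(x-c_2)\Delta(x)\,dx>0 .$$
The third central moment of $U$ is zero, so that of $Z$ is negative.

(b) Choose $u_->0$ so that $\mathbb EU^{-1}=\mathbb EZ^{-1}$. This is possible because $\mathbb EU^{-1}$ runs from $1/\mathbb EZ$ to infinity as the interval widens. Then $\int x^{-2}\Delta=0$.

Suppose that $\psi'$ is a convex function of $s=x^{-2}$. Subtract from it the affine function of $s$ that agrees with it at $x=c_1$ and $x=c_2$. The difference is nonpositive between these points and nonnegative outside, so $\int\psi'\Delta\ge0$.

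This applies to $\psi=x^2$, where $\psi'=2s^{-1/2}$, and to $\psi=x^{-1/2}$, where $\psi'=-s^{3/4}/2$. Replacing $Z$ by $U$ therefore preserves the left side of (3) and can only increase the right side.

It remains to prove (3) for $U$. The inequality is homogeneous, so we may take $u_\pm=e^{\pm\theta}$. It then reads
$$\cosh\theta-\frac{\sinh\theta}{\theta}\ge\frac23(\cosh\theta-1).$$
This is the classical bound $\sinh\theta/\theta\le(2+\cosh\theta)/3$ for the logarithmic mean [2]. It follows by comparing power series term by term.

(c) Let $w_+=\max k$. For $s\ge-\log w_+$, let $\Lambda(s)$ be the length of $\{k\ge e^{-s}\}$. This is the length of a section of the convex epigraph of $-\log k$, so $\Lambda$ is concave. The variable $-\log W$ has law $e^{-s}d\Lambda(s)$, with a possible atom at $-\log w_+$. Hence $W$ has the nondecreasing density $\Lambda'(-\log w)$ on $(0,w_+)$, and possibly an atom at $w_+$. □

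### B. Proof of Theorem 2

*Step 1: the local limit.* Keep $\epsilon=1/(n\alpha)$. Since $\sigma_n^2/n\to0$, Chebyshev's inequality and monotonicity give $\bar\xi\to1$ and $\sup_u|g(u)-u|\to0$ in probability. For fixed $e\in(0,1)$, it follows that
$$m_j(e)=(1+o_P(1))\,p(e)^{j+1}\tilde m_j,\qquad \tilde m_j=\frac1\alpha\int f_j\Big(\frac{e-u}\alpha\Big)dg(u).$$

The measure $dg$ gives mass $\xi_i/(n\bar\xi)$ to the cell $[(i-1)/n,i/n]$. Put
$$\hat m_j=\epsilon\sum_i\xi_i\,f_j\Big(\frac{e-i/n}{\alpha}\Big).$$
Since $f_j$ has bounded variation, $\mathbb E|\bar\xi\tilde m_j-\hat m_j|=O(\epsilon)$. For $s_0,s_1,s_2\ge0$, the gamma Laplace transform and a Riemann sum give
$$-\log\mathbb Ee^{-s\cdot\hat m}\to\Psi(s):=\lambda\int\log\Big(1+\lambda^{-1}\sum_js_jf_j\Big)dv .$$
Thus $\hat m$ converges in law to a vector $m^*$ with Laplace transform $e^{-\Psi}$. We have $m_0^*>0$ almost surely, because $\Psi(s_0,0,0)\to\infty$.

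By (5), $F(m(e))$ converges in law to $p(e)F(m^*)$. The limits at distinct points are independent, because the corresponding sums $\hat m$ eventually involve disjoint indices. For each finite $H$, computing the first two moments now gives
$$\int_0^1\min\{F(m(e)),Hp(e)\}\,de\to\mathbb E\min\{F(m^*),H\}$$
in probability. The boundary layers contribute only $O(H\alpha)$ to this integral. By (1) and monotone convergence in $H$, we obtain $\mathbb P(R>\rho')\to1$ for every $\rho'<\mathbb EF(m^*)/V$.

*Step 2: the exact mean.* We use the Laplace-transform method for Dirichlet means [3]. Write $m_0^{-3}=\frac12\int_0^\infty s^2e^{-sm_0}ds$. With subscripts denoting derivatives of $\Psi$ at $(s,0,0)$,
$$\mathbb E\big[(m_0^*m_2^*-m_1^{*2})e^{-sm_0^*}\big]=e^{-\Psi}\big(\Psi_0\Psi_2-\Psi_1^2-\Psi_{02}+\Psi_{11}\big).$$
The last two terms cancel, because $f_0f_2=f_1^2$.

Put $t=s/\lambda$. Then $\Psi=\lambda G(t)$ and $\Psi_j=A_j:=\mathbb E[W^j/(1+tW)]$, and $A_0=G'(t)$. The relations $tA_1=1-A_0$ and $tA_2=M_1-A_1$ give
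$$t^2(A_0A_2-A_1^2)=(1+tM_1)A_0-1=D(t)G'(t).$$
Since $F(m^*)\ge0$, Tonelli's theorem applies and yields $\mathbb EF(m^*)=V\rho(\lambda)$, with $\rho$ as in (4).

*Step 3: positivity.* Let $k$ be log-concave and $t>0$. By Lemma 2(c), $Z=1+tW$ is rising. Also $D(t)=\mathbb EZ-1/\mathbb E[Z^{-1}]$. The inequality $\log x<(x-1)/\sqrt x$ for $x>1$ gives
$$G(t)=\mathbb E\Big[\frac{\log Z}{W}\Big]<t\,\mathbb E[Z^{-1/2}].$$
By (3),
$$D(t)\ge t^2V\big(\mathbb E[Z^{-1/2}]\big)^2>VG(t)^2 .$$
Since $G$ increases from $0$ to $\infty$,
$$\rho(\lambda)>\frac{\lambda^3}{2}\int_0^\infty G^2e^{-\lambda G}\,dG=1. \qquad\square$$

## Appendix III. Proof of Theorem 3

For small $\alpha$, the calculation in Lemma 1 gives
$$R=\frac1V\int_{\mathbb T^d}F(M+z(e))\,de,\qquad z_j(e)=\int f_j(v)\,\big(h(e-\alpha v)-1\big)\,dv .$$
Since $h\in[K^{-2},K^2]$, expansion (11) applies. Its linear term integrates to zero exactly.

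Now put $\epsilon=(n\alpha)^{-d}$ and $w_{ij}(e)=\int f_j(v)\chi(ne-n\alpha v-i)\,dv$. Then
$$\bar\xi z_j=\epsilon^{1/2}\zeta_j+M_j(1-\bar\xi),\qquad \zeta_j=\epsilon^{-1/2}\sum_i(\xi_i-1)w_{ij}.$$
In every moment norm, $1-\bar\xi$ is $O(n^{-d/2})=o(\epsilon^{1/2})$.

The weight $w_{ij}$ equals $\epsilon$ times an average of $f_j$ over an $O(1/(n\alpha))$-neighborhood of $(e-i/n)/\alpha$. These points form a grid with cell volume $\epsilon$, and only $O(1/\epsilon)$ weights are nonzero. Hence every moment of $\zeta_j(e)$ is uniformly bounded. Since $k$ is Riemann integrable,
$$\mathbb E[\zeta_j\zeta_l]=\sigma^2\epsilon^{-1}\sum_iw_{ij}w_{il}\to\sigma^2M_{j+l+1}.$$

The vectors $\zeta(e)$ and $\zeta(e')$ are independent once the distance between $e$ and $e'$ exceeds a fixed multiple of $\alpha$. The variance of $\int\zeta_j\zeta_l\,de$ therefore tends to zero. Thus $\epsilon^{-1}\int z_jz_l\to\sigma^2M_{j+l+1}$ in probability, and $\int|z|^3=O_P(\epsilon^{3/2})$. Identity (12) gives the stated limit.

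Finally, let $k\propto e^{-|v|^\beta}$ on a ball and put $w_+=k(0)$. In polar coordinates, $W$ has density proportional to $(\log(w_+/w))^{d/\beta-1}$ on an interval with right endpoint $w_+$. This density is strictly increasing if $d<\beta$, constant if $d=\beta$, and strictly decreasing if $d>\beta$. Lemma 2(a), applied to $W$ or to $-W$, gives the sign of $\kappa$. □
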